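# Total variation rates for a two-layer neural model in a diffusive regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-layer neural model of Erny (2022), $N$ neurons send spikes of centered weight $U/\sqrt N$ to a neuron whose potential $Y^N$ is reset when it fires. The known speed $N^{-1/2}$ of convergence to the diffusion limit concerns $C^3$ test functions. We remove all regularity in the variable of the second layer, and so bound the total variation distance between $Y^N_t$ and its limit at a fixed time $t>0$. We assume that $U$ is non-degenerate with a finite third moment, and that the first spike rate is smooth, bounded, and decays at most exponentially (logistic rates qualify). The second rate need only be bounded and measurable.

The distance is $O(N^{-1/2})$ under Cramér's condition, and $O(N^{-1/3})$ if the law of $U$ is symmetric or arithmetic. If the limit neuron has a positive mean firing rate at time $t$, the order $N^{-1/3}$ is exact for every arithmetic law. Under the same condition, if $U$ is uniform on $\{\pm1,\pm\beta\}$ and $\beta$ has irrationality exponent $\mu>2$, the optimal exponent is $\mu/(3\mu-2)$. For a Lipschitz second rate, we also prove a Berry–Esseen bound of order $N^{-1/2}$ with no further condition on $U$.

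## 1 Introduction

### 1.1 Model

Erny [6] introduced a mean field model in which a first layer of $N$ interacting neurons feeds a second layer. The mean potential $X^N$ of the first layer and the potential $Y^N$ of one neuron of the second solve

$$
\begin{aligned}
dX^N_t&=-\alpha_1X^N_t\,dt+\int\Big(\frac u{\sqrt N}-\frac{X^N_{t-}}N\Big)\mathbf 1_{\{z\le f_1(X^N_{t-})\}}\,\pi^1(dt,dz,du),\\
dY^N_t&=-\alpha_2Y^N_t\,dt+\int\frac u{\sqrt N}\mathbf 1_{\{z\le f_1(X^N_{t-})\}}\,\pi^1(dt,dz,du)-\int Y^N_{t-}\mathbf 1_{\{z\le f_2(Y^N_{t-})\}}\,\pi^2(dt,dz).
\end{aligned}
$$

Here $\alpha_1,\alpha_2>0$ are leak rates, $f_1,f_2$ are spike rates, and the law $\nu$ of the synaptic weights is centered with variance $\sigma^2$. The Poisson measures $\pi^1,\pi^2$ are independent, with intensities $N\,dt\,dz\,\nu(du)$ and $dt\,dz$, where $z\geq0$. As $N\to\infty$, the pair converges in law to the solution of

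$$
\begin{aligned}
d\bar X_t&=-(\alpha_1+f_1(\bar X_t))\bar X_t\,dt+\sigma\sqrt{f_1(\bar X_t)}\,dW_t,\\
d\bar Y_t&=-\alpha_2\bar Y_t\,dt+\sigma\sqrt{f_1(\bar X_t)}\,dW_t-\int\bar Y_{t-}\mathbf 1_{\{z\le f_2(\bar Y_{t-})\}}\,\pi^2(dt,dz),
\end{aligned}
$$

where $W$ is a Brownian motion independent of $\pi^2$. Both systems start from $(x,y)$, and their semigroups are denoted by $P^N$ and $\bar P$. The main theorem of [6] states that, for regular rates and $g\in C^3_b(\mathbb R^2)$,

$$
|P^N_tg(x,y)-\bar P_tg(x,y)|\le C_tN^{-1/2}\|g\|_{C^3_b}+C_tN^{-1}(1+x^2)\|g\|_{C^2_b}.\tag{1.1}
$$

We study the same error for functions that are merely measurable in $y$. In particular we estimate

$$
d_N(t)=\sup_{A\text{ Borel}}\big|\mathbb P(Y^N_t\in A)-\mathbb P(\bar Y_t\in A)\big|.
$$

In contrast with (1.1), the speed depends on the arithmetic properties of $\nu$.

### 1.2 Biological motivation

In [6] the two layers stand for the visual areas V1 and V2, and the limit serves as a cheaper substitute for the network. The quantity $d_N(t)$ is the largest error this substitution makes on the probability of an event observed on the V2 neuron at time $t$. Discrete weights are natural here: Stein's classical model [14] uses postsynaptic potentials of fixed size.

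The following heuristic explains why they behave differently. At time $s$ after a reset, $\sqrt N\,Y^N$ is a sum of about $Ns$ weights, up to a correction of order $(Ns^3)^{1/2}$ due to the leak. With integer weights it therefore stays close to an integer while $s\ll N^{-1/3}$. The probability of such a recent reset is of order $N^{-1/3}$, which is much larger than $N^{-1/2}$.

### 1.3 Mathematical techniques

The proof of (1.1) extends that of Erny, Löcherbach and Loukianova [7] for one layer, and compares the generators through a Trotter–Kato formula. Related approximation bounds are given in [1, 4]. For full particle systems in this scaling, a strong error of order $N^{-1/10}$ is obtained in [8], and Bally and Löcherbach [2] obtain a Wasserstein error of order $N^{-1/4}$ for Poisson inputs. These distances do not control total variation.

The closest total variation result is due to Bally and Qin [3]. It has an arbitrarily small loss in the exponent, and concerns elliptic one-dimensional equations whose Lévy measure dominates an absolutely continuous one. For Markov chains with non-singular innovations, see [11, 13]. In our model the weights may be discrete, their intensity depends on the state, the limit is degenerate, and every reset creates a new singularity. The influence of Diophantine approximation on the classical central limit theorem was studied by Bobkov [5], from whom we borrow the four-point example. There it appears in Kolmogorov distance and below the order $N^{-1/2}$; here it appears above that order.

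We keep the Trotter–Kato formula, but only for the dynamics without resets and for frequencies up to order $\sqrt N$. For a rough test function, the error between the generators has a non-integrable singularity in time. We compensate for it with a regularity estimate for the finite system, obtained from two terms of Levi's parametrix with the spike rate frozen. The same estimate handles the high frequencies. The resets are then restored as a bounded perturbation.

### 1.4 Notation

- We write $\varepsilon=N^{-1/2}$, $f=f_1$, $\alpha=\alpha_2$, $a=\sigma\sqrt f$ and $\partial=\partial_x+\partial_y$.
- We put $\psi(\theta)=\int(1-e^{i\theta u})\nu(du)$ and $\phi=\operatorname{Re}\psi$. We fix $\theta_*\in(0,1]$ such that $\phi(\theta)\ge\sigma^2\theta^2/4$ for $|\theta|\le\theta_*$. On this interval $|\psi|\le2\phi$.
- For $p\ge0$, let $|g|_p=\sup_y\operatorname{ess\,sup}_xe^{-p|x|}|g(x,y)|$. The space $\mathcal B_p$ consists of the Borel functions $g:\mathbb R^2\to\mathbb C$ that are $C^2$ in $x$, with $\partial_x^2g$ locally Lipschitz in $x$, and such that
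$$\|g\|_p=\sum_{j=0}^3|\partial_x^jg|_p<\infty.$$
No regularity in $y$ is required. Balls of $\mathcal B_p$ are closed under pointwise limits. We also set
$$\operatorname{Lip}_p(g)=\sup_{x,\,y\ne y'} e^{-p|x|}\frac{|g(x,y)-g(x,y')|}{|y-y'|}.$$
- A function is *regular* if it is smooth and each of its derivatives has a finite norm $|\cdot|_p$ for some $p$.
- If $m(\xi)=\int e^{i\xi v}\rho(dv)$ for a finite complex measure $\rho$, then $\|m\|_M$ is the total mass of $|\rho|$, and $m(D)g(x,y)=\int g(x,y+v)\rho(dv)$. The norm $\|\cdot\|_M$ is submultiplicative and invariant under dilations of $\xi$.
- Constants $c,C>0$ may depend on the model, on $T$ and $\eta$ below, and on fixed indices such as $p$. Unless stated otherwise, they depend on nothing else. We write $A\lesssim B$ for $A\le Ce^{C|x|}B$, uniformly in $y$. Likewise, $\|g\|\lesssim B$ means $\|g\|_q\le CB$ for some constant $q$, and similarly for $\operatorname{Lip}(g)$. Finally, $A\asymp B$ means $cB\le A\le CB$.

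### 1.5 Assumptions and main results

The following conditions are in force throughout.

**Assumptions 1.1.**

1. The functions $\sqrt{f_1}$ and $(xf_1(x))'$ belong to $C_b^\infty(\mathbb R)$, and $f_1(x)\ge ce^{-|x|/c}$ for some $c>0$.
2. The function $f_2$ is non-negative, bounded and Borel.
3. The law $\nu$ is centered, $\sigma>0$, and $\int|u|^3\nu(du)<\infty$.

Logistic functions satisfy condition 1. Both systems are well posed: without resets this is classical, and the resets are inserted by thinning a Poisson process of rate $\|f_2\|_\infty$.

For total variation we use the sector condition

$$
|\psi(\theta)|\le C\phi(\theta)\qquad(\theta\in\mathbb R).\tag{S}
$$

It holds in each of the following cases.

- The law $\nu$ is symmetric. Then $\psi=\phi$.
- Cramér's condition $\limsup_{|\theta|\to\infty}|1-\psi(\theta)|<1$ holds. Then $\phi$ is bounded below outside any neighbourhood of $0$.
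- The law $\nu$ is *arithmetic*, that is, $\nu(\varrho\mathbb Z)=1$ for some $\varrho>0$. Then $\psi$ is periodic and $\phi$ vanishes only at its periods.

The speed is governed by the time

$$
\tau_N=\max_{\theta\ge1}\frac1{N\phi(\theta)+(N\theta^2)^{1/3}}\in\Big[\frac1{3N},N^{-1/3}\Big].
$$

We have $\tau_N\asymp N^{-1}$ under Cramér's condition and $\tau_N\asymp N^{-1/3}$ for arithmetic laws.

**Theorem 1.2.** *Fix $T\ge1$ and $\eta>0$. There is $C$ such that the following holds for all $N\ge1$, $t\in[1/T,T]$, $(x,y)\in\mathbb R^2$ and $g\in\mathcal B_0$.*

*(a) Under (S),*

$$
|P^N_tg(x,y)-\bar P_tg(x,y)|\le Ce^{C|x|}\delta_N\|g\|_0,\qquad\delta_N=N^{-1/2}+\min\big(N^{-1/3},N^\eta\tau_N\big).
$$

*In particular $d_N(t)\le Ce^{C|x|}\delta_N$. Under Cramér's condition one may replace $\delta_N$ by $N^{-1/2}$.*

*(b) If $f_2$ is Lipschitz then, without assuming (S),*

$$
|P^N_tg(x,y)-\bar P_tg(x,y)|\le Ce^{C|x|}N^{-1/2}\big(\|g\|_0+\operatorname{Lip}_0(g)\big),
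$$

$$
\sup_{v\in\mathbb R}|\mathbb P(Y^N_t\le v)-\mathbb P(\bar Y_t\le v)|\le Ce^{C|x|}N^{-1/2}.
$$

**Theorem 1.3.** *Fix $t>0$ and $(x,y)$ such that $\mathbb Ef_2(\bar Y_t)>0$.*

*(a) If $\nu(\varrho\mathbb Z)=1$ then, with $\kappa=2\pi^2\sigma^2\alpha_2^2/(3\varrho^2)$,*

$$
\lim_{N\to\infty}N^{1/3}\,\mathbb E\Big[e^{2\pi i\sqrt NY^N_t/\varrho}-e^{2\pi i\sqrt N\bar Y_t/\varrho}\Big]=\frac{\Gamma(4/3)}{\kappa^{1/3}}\,\mathbb E\Big[\frac{f_2(\bar Y_t)}{f_1(\bar X_t)^{1/3}}\Big].
$$

*Hence $d_N(t)$ is of exact order $N^{-1/3}$.*

*(b) If $\nu$ is symmetric, then $d_N(t)\ge c\tau_N-CN^{-1/2}$, where $c,C>0$ also depend on $(t,x,y)$.*

Let $\langle v\rangle$ be the distance from $v$ to $\mathbb Z$. The irrationality exponent of $\beta$ is the supremum of the numbers $m$ such that $\langle q\beta\rangle\le q^{1-m}$ for infinitely many integers $q\ge1$.

**Corollary 1.4.** *In the setting of Theorem 1.3, let $\nu$ be uniform on $\{\pm1,\pm\beta\}$, where $\beta$ is irrational with exponent $\mu\in(2,\infty]$. Then*

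$$
\limsup_{N\to\infty}\frac{\log d_N(t)}{\log N}=-\frac{\mu}{3\mu-2},
$$

*the right side being $-1/3$ if $\mu=\infty$.*

Since every such $\mu$ occurs, so does every exponent in $[1/3,1/2)$.

**Remark 1.5.** Compared with (1.1), we ask much less of $g$ and $f_2$, but we ask more of $f_1$. Our constants also grow exponentially in $x$, and $t$ stays away from $0$. The order $N^{-1/2}$ cannot be improved in general: take $f_1=1$, $f_2=0$ and $\int u^3\nu(du)\ne0$, and expand the explicit characteristic function of $Y^N_t$.

**Remark 1.6.** Some regularity in $x$ is necessary under Assumptions 1.1. If $f_1\equiv\alpha_2-\alpha_1>0$ and $f_2=0$, then $\bar X_t-\bar Y_t$ is deterministic. On the other hand, once a non-zero weight has occurred, $X^N_t-Y^N_t$ is a non-constant analytic function of the spike times. The total variation distance between the *pairs* therefore tends to $1$.

## 2 Proof of Theorem 1.2

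Section 2.1 removes the resets. Sections 2.2 and 2.3 establish regularity for the limit and for the finite system, and Section 2.4 compares the two. The resets are restored in Section 2.5. The Fourier estimates are postponed to Section 4.

### 2.1 Removing the large weights and the resets

Let $\nu_k=\int_{|u|\le\sqrt N}u^k\nu(du)$. The third moment assumption gives

$$
N(1-\nu_0)+\sqrt N|\nu_1|+|\nu_2-\sigma^2|\le C\varepsilon.\tag{2.1}
$$

We kill the finite system at the first spike with $|u|>\sqrt N$. By (2.1), this changes $P^N_tg$ by at most $C\varepsilon\sup|g|$ for $t\le T$. From now on, $P^N$ is the killed semigroup.

Let $Q^N$ and $\bar Q$ be the semigroups $P^N$ and $\bar P$ for $f_2=0$. Their generators are

$$
\begin{aligned}
L^Ng&=-\alpha_1x\partial_xg-\alpha y\partial_yg+Nf(x)\int\big[\mathbf 1_{\{|u|\le\sqrt N\}}g(x+\varepsilon u-\varepsilon^2x,y+\varepsilon u)-g(x,y)\big]\nu(du),\\
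\bar Lg&=-(\alpha_1+f(x))x\partial_xg-\alpha y\partial_yg+\tfrac12a(x)^2\partial^2g.
\end{aligned}
$$

A second-order expansion around $(1-\varepsilon^2)x$ and (2.1) give $L^N\cosh(px)\le C\cosh(px)$. The same inequality holds for $\bar L$. As the resets do not act on $x$, localization and Grönwall's lemma yield

$$
S_t\big(e^{p|x|}\big)\le Ce^{p|x|}\qquad\big(t\le T,\ S\in\{P^N,Q^N,\bar P,\bar Q\}\big).\tag{2.2}
$$

Thus all four semigroups preserve estimates of the form $\lesssim$.

Put $Rg(x,y)=f_2(y)(g(x,0)-g(x,y))$. For both systems, the thinning construction gives the usual bounded perturbation formulas

$$
P_t=Q_t+\int_0^tQ_{t-s}RP_s\,ds=Q_t+\int_0^tP_{t-s}RQ_s\,ds.\tag{2.3}
$$

The operator $R$ commutes with $\partial_x$. It is therefore bounded on $\mathcal B_p$, even though $f_2$ is only measurable.

### 2.2 Regularity of the limit semigroup

**Proposition 2.1.** *Let $0<r\le T$.*

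*(i) For regular $g$ and $j,k\ge0$,*

$$
|\partial_x^j\partial_y^k\bar Q_rg|\lesssim\sum_{i\le j+k}r^{((i-j)_+-k)/2}\,|\partial_x^ig|_p.
$$

*(ii) If $F,G\in\mathcal B_p$ and $G$ is a primitive of $F$ in $y$, then $|\bar Q_rF|+|\bar P_rF|\lesssim r^{-1/2}\|G\|_p$. The variable $\bar Y_r$ has a density $\lesssim r^{-1/2}$.*

*(iii) For $g\in\mathcal B_p$, we have $\|\bar P_rg\|\lesssim\|g\|_p$ and $\operatorname{Lip}(\bar P_rg)\lesssim r^{-1/2}\|g\|_p$.*

*Proof. Step 1: integration by parts.* The limit without resets is

$$
Z_r=(\bar X_r,e^{-\alpha r}y+M_r),\qquad M_r=\int_0^re^{-\alpha(r-s)}a(\bar X_s)\,dW_s.
$$

We use the Malliavin derivative $\mathsf D$ and its adjoint $\mathsf D^*$, which is continuous from $\mathbb D^{n+1,q}(L^2[0,T])$ to $\mathbb D^{n,q}$ for $q>1$; see [12, Sections 1.5 and 2.2]. In this proof, $G=O(v)$ means that each Sobolev norm $\|G\|_{n,q}$ is at most $Cv$, and $G=\tilde O(v)$ means that each is $\lesssim v$.

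Let $J_{s,v}$ be the derivative of the flow of $\bar X$ between times $s$ and $v$. Then $\mathsf D_s\bar X_r=a(\bar X_s)J_{s,r}$ and $\mathsf D_sM_r=a(\bar X_s)K_s$, where

$$
K_s=e^{-\alpha(r-s)}+I_s,\qquad I_s=\int_s^re^{-\alpha(r-v)}a'(\bar X_v)J_{s,v}\,dW_v.
$$

The function $a$ and all derivatives of the coefficients are bounded. The standard flow estimates therefore give, for $i\ge1$,

$$
J_{s,v},\ K_s,\ \partial_x^i\bar X_r=O(1),\qquad \partial_x^iM_r=O(\sqrt r),\qquad I_s=O(\sqrt{r-s}).
$$

The lower bound on $f$ and (2.2) give $1/a(\bar X_s)=\tilde O(1)$.

Let $\Sigma=\int_0^rK_s^2ds$ and $c_0=e^{-2\alpha T}/4$. Since $K_s^2\ge2c_0-I_s^2$, we have for $0<v\le r$ and every $q\geq1$

$$
\mathbb P(\Sigma\le c_0v)\le\mathbb P\Big(\int_{r-v}^rI_s^2\,ds\ge c_0v\Big)\le Cv^q\le C(v/r)^q.
$$

So $r/\Sigma$ is bounded in every $L^q$. As $\Sigma=O(r)$, the chain rule gives $1/\Sigma=O(1/r)$.

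Set $h_s=K_s\mathbf 1_{\{s\le r\}}/(\Sigma\,a(\bar X_s))$. Then

$$
\langle\mathsf DM_r,h\rangle=1,\qquad B:=\langle\mathsf D\bar X_r,h\rangle=\Sigma^{-1}\int_0^rJ_{s,r}K_s\,ds=O(1).
$$

By duality, for regular $g$ and $G\in\mathbb D^\infty$,

$$
\mathbb E[\partial_yg(Z_r)G]=\mathbb E[g(Z_r)\mathsf D^*(Gh)]-\mathbb E[\partial_xg(Z_r)BG].\tag{2.4}
$$

If $G=\tilde O(v)$, then $\mathsf D^*(Gh)=\tilde O(vr^{-1/2})$.

*Step 2: proof of (i).* The chain rule gives

$$
\partial_x^j\partial_y^k\bar Q_rg=\sum_{l+n\le j}\mathbb E\big[\partial_x^l\partial_y^{n+k}g(Z_r)\,G_{l,n}\big],\qquad G_{l,n}=O(r^{n/2}).
$$

Apply (2.4) $n+k$ times, and consider a term in which the second summand of (2.4) was chosen $b$ times. It contains $\partial_x^ig$ with $i=l+b\le j+k$, and its weight is $\tilde O(r^{(b-k)/2})$. Since $b\ge(i-j)_+$, the Cauchy–Schwarz inequality and (2.2) prove (i).

If $k=0$ and $i=j$, then necessarily $b=n$. No divergence appears, so the weight is $O(1)$. Consequently there is $p_*$, independent of $p$, such that for $j\le3$

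$$
|\partial_x^j\bar Q_rg|\le C\big(\bar Q_r|\partial_x^jg|^2\big)^{1/2}+Ce^{p_*|x|}\sum_{i<j}\big(\bar Q_r|\partial_x^ig|^2\big)^{1/2}.\tag{2.5}
$$

*Step 3: proof of (ii) and (iii).* For regular $G$, the identity $\bar Q_r\partial_yG=e^{\alpha r}\partial_y\bar Q_rG$ and (i) give the bound on $\bar Q_r$ in (ii). Taking $F\in C_c^\infty(\mathbb R)$, with $\|G\|_0\le\|F\|_{L^1}$, shows that the second coordinate of $Z_r$ has a density $\lesssim r^{-1/2}$.

The mollifications of any $g\in\mathcal B_p$ converge to $g$ for all $x$ and all $y$ outside a fixed null set, by equicontinuity in $x$. Their images under $\bar Q_r$ thus converge everywhere. Our bounds on $\bar Q_r$ therefore extend from regular functions to $\mathcal B_p$. The second formula in (2.3) transfers (ii) to $\bar P_r$.

By (2.5) and (2.2), the operators $\bar Q_r$, $r\le T$, are uniformly bounded for the norm $\sum_{j\le3}|\partial_x^jg|_{p+jp_*}$. So is $R$. Iterating (2.3) gives a series that converges in this norm, which proves the first bound of (iii). The second follows from the first formula in (2.3) and from (i) with $(j,k)=(0,1)$. ∎

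### 2.3 Regularity of the law of the finite system

With $u_\pm=\max(\pm u,0)$, define

$$
\psi_s(\xi)=N\psi(\varepsilon e^{-\alpha s}\xi),\qquad\Psi_s=\int_0^s\psi_v\,dv,\qquad\gamma_s^\pm(\xi)=\sqrt N\int u_\pm\big(e^{i\varepsilon e^{-\alpha s}\xi u}-1\big)\nu(du),
$$

and $\gamma_s=\gamma_s^+-\gamma_s^-$. The function $e^{-\lambda\Psi_r}$ is the characteristic function of the input accumulated in time $r$ when $f$ is frozen at the value $\lambda$.

A *factor at time $r$* is one of the functions $\Psi_s$ or $\sqrt r\,\gamma_s^\pm$, with $s\le r$. Let $\mathcal S_d(r,\lambda)$ be the set of products of $e^{-\lambda\Psi_r}$ with at most $d$ such factors. For $F\in\mathcal B_p$ of class $C^3$ in $x$, put

$$
[F]_r(x)=\sup\big\{|m(D)\partial_x^jF(x,y)|:\ m\in\mathcal S_4(r,f(x)),\ j\le3,\ y\in\mathbb R\big\}.
$$

**Proposition 2.2.** *If $[F]_r\lesssim w(r)$ on $(0,T]$ for an integrable function $w$, then*

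$$
|Q^N_tF|\lesssim w(t)+\int_0^tw(r)\,dr\qquad(0<t\le T).
$$

*Proof.* Let $V_r=V^0_r+V^1_r$, where

$$
V^0_r=e^{-f(x)\Psi_r}(D)F,\qquad V^1_r=f(x)\int_0^r\big(\gamma_se^{-f(x)\Psi_r}\big)(D)\big[\partial_xF-f'(x)\Psi_s(D)F\big]ds.
$$

Then $V_0=F$ and

$$
\partial_rV_r=-f\,\psi_r(D)V_r+f\,\gamma_r(D)\partial_xV^0_r.\tag{2.6}
$$

The integrated form of (2.6) comes from identities between finite measures, so it holds although $F$ is only Borel in $y$.

Write $\tilde V_r(x,y)=V_r(x,e^{-\alpha r}y)$. In the system without resets, $e^{-\alpha(t-s)}Y^N_s$ is constant between spikes. Dynkin's formula thus applies to $\tilde V_{t-s}(X^N_s,Y^N_s)$ with no regularity in $y$, integrability being ensured by (2.2). It gives

$$
Q^N_tF=\tilde V_t+\int_0^tQ^N_{t-r}\tilde H_r\,dr,\qquad\tilde H_r(x,y)=H_r(x,e^{-\alpha r}y),\tag{2.7}
$$

where, with $y_u=y+\varepsilon e^{-\alpha r}u$,

$$
H_r=-\partial_rV_r-\alpha_1x\partial_xV_r+Nf\int\big[\mathbf 1_{\{|u|\le\sqrt N\}}V_r(x+\varepsilon u-\varepsilon^2x,y_u)-V_r(x,y)\big]\nu(du).
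$$

By definition,

$$
\psi_r(D)V_r=N\int[V_r(x,y)-V_r(x,y_u)]\nu(du),\qquad\gamma_r(D)\partial_xV_r=\sqrt N\int u\,\partial_xV_r(x,y_u)\nu(du).
$$

Hence (2.6) and Taylor's formula in $x$ give

$$
H_r=f\,\gamma_r(D)\partial_xV^1_r-\alpha_1x\partial_xV_r+f\int B_u\,\nu(du),\tag{2.8}
$$

with

$$
B_u=\begin{cases}-x\partial_xV_r(x,y_u)+(u-\varepsilon x)^2\displaystyle\int_0^1(1-s)\,\partial_x^2V_r\big(x+s(\varepsilon u-\varepsilon^2x),y_u\big)ds,&|u|\le\sqrt N,\\[2mm]-NV_r(x,y_u)-\sqrt Nu\,\partial_xV_r(x,y_u),&|u|>\sqrt N.\end{cases}
$$

In the first case the intermediate points have modulus at most $|x|+1$. In the second case both coefficients have modulus at most $u^2$.

Differentiating $e^{-f(x)\Psi_r}$ in $x$ produces one factor $\Psi_r$. So the functions $\partial_x^iV_r$, $i\le2$, and $\gamma_r(D)\partial_xV^1_r$ involve at most four factors and three derivatives of $F$. Each $\gamma$ costs $r^{-1/2}$. At most two occur in any term, and they occur only in terms containing the integral over $[0,r]$. All these functions are therefore bounded by $C[F]_r$. Thus $|V_r|+|H_r|\lesssim w(r)$, and (2.7) concludes the proof. ∎

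### 2.4 Convergence of the semigroups without resets

Fix a smooth even function $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put

$$
\xi_N=\theta_*\sqrt N/6,\qquad\chi_N(\xi)=\chi(\xi/\xi_N),\qquad\tilde\chi_N(\xi)=\chi(\xi/(3\xi_N)).
$$

We say that $g\in\mathcal B_p$ is *low* if each $g(x,\cdot)$ is continuous and its Fourier transform is supported in $[-2\xi_N,2\xi_N]$. Then $g=\tilde\chi_N(D)g$. The formula for $Z_r$ shows that $\bar Q_r$ preserves this property.

Let $\mathcal E_t=Q^N_t-\bar Q_t$. Under (S), Lemma 4.2 provides a function $\omega=\omega_N$ such that

$$
\int_0^T\omega(r)\,dr\le C\delta_N,\qquad\sup_{[1/T,T]}\omega\le C/N.\tag{2.9}
$$

**Proposition 2.3.** *Let $g\in\mathcal B_p$ and $0<t\le T$.*

*(i) If $g$ is low, then $|\mathcal E_tg|\lesssim\varepsilon t^{-1/2}\|g\|_p$.*

*(ii) In general, $|\mathcal E_tg|\lesssim\varepsilon t^{-1/2}\|g\|_p+\varepsilon\operatorname{Lip}_p(g)$.*

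*(iii) Under (S), $|\mathcal E_tg|\lesssim(\varepsilon t^{-1/2}+\omega(t)+\delta_N)\|g\|_p$.*

*Proof.* Mollification in $x$ alone converges everywhere. We may therefore assume that $g$ is smooth in $x$, with every $|\partial_x^ig|_p$ finite, and that $\|g\|_p=1$. We shall use Lemma 4.2 with $\lambda=f(x)$, for which $\lambda^{-C}\lesssim1$.

*Step 1: the generators.* Suppose that $g$ is low, hence regular. The backward Kolmogorov equation and Dynkin's formula give the Trotter–Kato identity

$$
\mathcal E_tg=\int_0^tQ^N_{t-r}(L^N-\bar L)\bar Q_rg\,dr.\tag{2.10}
$$

For regular $v$, Taylor's formula gives, with $z_{u,s}=(x+s(\varepsilon u-\varepsilon^2x),y+s\varepsilon u)$,

$$
\begin{aligned}
\frac{(L^N-\bar L)v}{f}={}&N(\nu_0-1)v+\sqrt N\nu_1\partial v+(1-\nu_0)x\partial_xv+\frac{\nu_2-\sigma^2}2\partial^2v-\varepsilon\nu_1x\,\partial\partial_xv+\frac{\varepsilon^2\nu_0x^2}2\partial_x^2v\\
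&+\frac\varepsilon2\sum_{k=0}^3\binom3k\int_{|u|\le\sqrt N}\int_0^1(1-s)^2(u-\varepsilon x)^{3-k}u^k\,\partial_x^{3-k}\partial_y^kv(z_{u,s})\,ds\,\nu(du).
\end{aligned}
$$

No coefficient depends on $y$. Collecting the terms with at least two derivatives in $y$, we write

$$
(L^N-\bar L)v=\varepsilon\big(\mathcal T_1v+\partial_y^2\mathcal T_2v\big).
$$

Here $\mathcal T_1$ involves derivatives of total order at most $3$, with at most one in $y$, and $\mathcal T_2$ involves derivatives of order at most $1$. By (2.1), their coefficients and the $x$-derivatives of these coefficients are bounded by $C(1+|x|)^3(1+|u|)^3$. Proposition 2.1(i) gives $|\mathcal T_1\bar Q_rg|\lesssim r^{-1/2}$.

*Step 2: the singular term.* Fix $r$ and put $\ell=\sqrt r$. Let $g_1$ be the mollification of $g$ in $x$ at scale $\ell$, by a smooth compactly supported kernel whose first and second moments vanish. Let $g_2=g-g_1$. Then

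$$
|\partial_x^ig_1|_p\le C\ell^{-(i-3)_+}\quad(i\ge0),\qquad|\partial_x^ig_2|_p\le C\ell^{3-i}\quad(i\le3).
$$

By Proposition 2.1(i), all derivatives of $\bar Q_rg_2$ of order at most $3$ are $\lesssim1$. Thus $|\partial_y^2\mathcal T_2\bar Q_rg_2|\lesssim1$.

Since $(i-3)_+\le(i-j)_++(j-3)_+$, the same proposition gives

$$
|\partial_x^j\partial_y^k\bar Q_rg_1|\lesssim\ell^{-k-(j-3)_+}.
$$

Hence the low function $F=\mathcal T_2\bar Q_rg_1$ satisfies $\|F\|\lesssim\ell^{-1}$ and $\|\partial_y^2F\|\lesssim\ell^{-3}$. For $m\in\mathcal S_4(s,f(x))$,

$$
m(D)\partial_x^j\partial_y^2F=(\tilde\chi_Nm)(D)\partial_x^j\partial_y^2F=-(\xi^2\tilde\chi_Nm)(D)\partial_x^jF.
$$

Applying Lemma 4.2(i) to the last two expressions, we get

$$
[\partial_y^2F]_s\lesssim\min(\ell^{-3},\ell^{-1}s^{-1})\le r^{-3/4}s^{-3/4}.
$$

Proposition 2.2 now gives $|Q^N_{t-r}\partial_y^2F|\lesssim r^{-3/4}(t-r)^{-3/4}$. Inserting these bounds in (2.10),

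$$
|\mathcal E_tg|\lesssim\varepsilon\int_0^t\big(r^{-1/2}+r^{-3/4}(t-r)^{-3/4}\big)dr\lesssim\varepsilon t^{-1/2}.
$$

This proves (i).

*Step 3: high frequencies.* For general $g$, part (i) applies to $\chi_N(D)g$. The remainder $F=(1-\chi_N)(D)g$ satisfies $|F|_p\le C\varepsilon\operatorname{Lip}_p(g)$, which proves (ii).

Under (S), Lemma 4.2(ii) gives $[F]_r\lesssim\omega(r)$. Hence $|Q^N_tF|\lesssim\omega(t)+\delta_N$ by Proposition 2.2 and (2.9). Finally, $F$ has the primitive $n(D)g$, where $n=(1-\chi_N)/(i\xi)$, and $\|n\|_M\le C\varepsilon$ by scaling and (4.1). Proposition 2.1(ii) gives $|\bar Q_tF|\lesssim\varepsilon t^{-1/2}$, which proves (iii). ∎

### 2.5 End of the proof of Theorem 1.2

Let $g\in\mathcal B_p$ and $\Delta_t=P^N_tg-\bar P_tg$. By (2.3),

$$
\Delta_t=\Phi_t+\int_0^tQ^N_{t-s}R\Delta_s\,ds,\qquad\Phi_t=\mathcal E_tg+\int_0^t\mathcal E_{t-s}R\bar P_sg\,ds.
$$

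The operators $Q^N_sR$ are uniformly bounded for each exponentially weighted supremum norm. Iterating the equation, we see that

$$
|\Phi_t|\lesssim e(t)\ \text{ on }(0,T]\qquad\text{implies}\qquad|\Delta_t|\lesssim e(t)+\int_0^te(s)\,ds.\tag{2.11}
$$

Proposition 2.1(iii) gives $\|R\bar P_sg\|\lesssim\|g\|_p$. Under (S), Proposition 2.3(iii) and (2.9) then allow us to take $e(t)=(\varepsilon t^{-1/2}+\omega(t)+\delta_N)\|g\|_p$. Therefore

$$
|P^N_tg-\bar P_tg|\lesssim\delta_N\|g\|_p\qquad(1/T\le t\le T).\tag{2.12}
$$

With $p=0$ this is (a). Under Cramér's condition, take $\eta=1/2$.

If $f_2$ is Lipschitz, Proposition 2.1(iii) also gives $\operatorname{Lip}(R\bar P_sg)\lesssim s^{-1/2}\|g\|_0$. By Proposition 2.3(ii), the integral in $\Phi_t$ is $\lesssim\varepsilon\|g\|_0$. Bounding $\mathcal E_tg$ by Proposition 2.3(ii) and using (2.11), we obtain the first inequality of (b). Bounding it by Proposition 2.3(i) instead, we obtain

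$$
|\Delta_t|\lesssim\varepsilon\|g\|_0\qquad(g\text{ low},\ 1/T\le t\le T).\tag{2.13}
$$

We finish with Esseen's smoothing inequality [9, Section XVI.3]. Let $\rho$ be the law with characteristic function $(1-|\xi|/\xi_N)_+$. If $F_1,F_2$ are distribution functions and $F_2$ has a density bounded by $b$, then

$$
\sup|F_1-F_2|\le2\sup|(F_1-F_2)*\rho|+\frac{24\,b}{\pi\xi_N}.
$$

Apply this to the laws of $Y^N_t$ and $\bar Y_t$. The functions $y\mapsto\rho((-\infty,v-y])$ are low and have norm at most $1$. The first term is therefore $\lesssim\varepsilon$ by (2.13) and the bound on the killing probability. The second is $\lesssim\varepsilon$ by Proposition 2.1(ii). ∎

## 3 Proof of Theorem 1.3 and Corollary 1.4

In this section (S) holds, $(t,x,y)$ is fixed, and $T$ is such that $[t/2,t]\subset[1/T,T]$. The symbols $O$ and $o$ refer to $N\to\infty$ and may depend on $(t,x,y)$. We write $e_\xi(y)=e^{i\xi y}$.

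### 3.1 Contribution of a recent reset

**Proposition 3.1.** *Let $\xi=\theta_N\sqrt N$, where $\inf_N\theta_N>0$. Then*

$$
\mathbb Ee^{i\xi Y^N_t}-\mathbb Ee^{i\xi\bar Y_t}=\int_0^{\sqrt{\tau_N}}\mathbb E\big[f_2(\bar Y_t)e^{-f(\bar X_t)\Psi_s(\xi)}\big]ds+o(\tau_N)+O(\varepsilon).
$$

*Proof. Step 1: no resets.* Put $w(s)=(1+s/\tau_N)^{-2}$. For $\zeta\ge e^{-\alpha T}\xi$ and any fixed $d$, Lemma 4.1(ii)–(iii) gives $|m(\zeta)|\lesssim w(s)$ for all $m\in\mathcal S_d(s,f(x))$. By Proposition 2.2, every $C^3$ function $\varphi(x)$ in $\mathcal B_p$ satisfies

$$
|Q^N_s(\varphi e_\zeta)|\lesssim(w(s)+\tau_N)\|\varphi\|_p.\tag{3.1}
$$

Now take $F=e_\xi$ in (2.7). Then $V^0_s=\varphi_se_\xi$ with $\varphi_s(x)=e^{-f(x)\Psi_s(\xi)}$, and $|V^1_s|\lesssim\sqrt s\,w(s)$. Moreover $H_s=h_se_\xi$ for a smooth function $h_s(x)$. Differentiating (2.8) three times in $x$ creates at most three more factors, so $\|\varphi_s\|+\|h_s\|\lesssim w(s)$.

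We may therefore apply (3.1) inside the integral in (2.7). Since $\int_0^sw(r)w(s-r)\,dr\le8\tau_Nw(s)$, we get

$$
\big|Q^N_se_\xi-\varphi_s\,e_{\xi e^{-\alpha s}}\big|\lesssim(\sqrt s+\tau_N)w(s)+\tau_N^2.
$$

In particular $Q^N_te_\xi=O(\tau_N^2)$. The integral of the right side over $[0,t]$ is $O(\tau_N^{3/2})$, and so is $\int_{\sqrt{\tau_N}}^\infty w$. Recall that $\tau_N^{3/2}\le\varepsilon$. The second formula in (2.3) thus gives

$$
P^N_te_\xi=\int_0^{\sqrt{\tau_N}}P^N_{t-s}g_s\,ds+O(\varepsilon),\qquad g_s(x,y)=f_2(y)\varphi_s(x)\big(1-e_{\xi e^{-\alpha s}}(y)\big).
$$

*Step 2: passage to the limit.* We have $\|g_s\|\lesssim w(s)$. By (2.12), replacing $P^N_{t-s}$ with $\bar P_{t-s}$ in the integral costs $O(N^{-1/3}\tau_N)$. We claim that, uniformly in $s\le\sqrt{\tau_N}$,

$$
\bar P_{t-s}g_s=\bar P_t(f_2\varphi_s)+o(1)\,w(s).\tag{3.2}
$$

The laws of $\bar Y_v$, $v\in[t/2,t]$, are tight and have uniformly bounded densities. Given $b>0$, there is thus $k\in C_c^\infty(\mathbb R)$ with $\mathbb E|(f_2-k)(\bar Y_v)|^2\le b^2$ for all these $v$. By the Cauchy–Schwarz inequality, replacing $f_2$ with $k$ in the two test functions of (3.2) costs at most $Cb\,w(s)$.

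Itô's formula gives $(\bar P_t-\bar P_{t-s})(k\varphi_s)=O(s\,w(s))$. For $\zeta=\xi e^{-\alpha s}$, write

$$
k\varphi_se_\zeta=\frac1{i\zeta}\big(\partial_y(k\varphi_se_\zeta)-k'\varphi_se_\zeta\big).
$$

Proposition 2.1(ii) shows that $\bar P_{t-s}(k\varphi_se_\zeta)=O(\varepsilon w(s))$. Letting $N\to\infty$ and then $b\to0$ proves (3.2).

Finally, $\bar P_te_\xi=O(\varepsilon)$ by Proposition 2.1(ii), and removing the killing costs $O(\varepsilon)$. ∎

### 3.2 End of the proofs

The left side of Proposition 3.1 has modulus at most $2d_N(t)$.

*Proof of Theorem 1.3(a).* Take $\theta_N=\theta=2\pi/\varrho$, which is a period of $\psi$. For $s=vN^{-1/3}$ with $v$ fixed,

$$
\Psi_s(\xi)=N\int_0^s\psi\big(\theta(e^{-\alpha r}-1)\big)dr\longrightarrow\frac{\sigma^2\alpha^2\theta^2}6v^3=\kappa v^3.
$$

Also $|\varphi_s(\bar X_t)|\le Ce^{C|\bar X_t|}(1+v)^{-2}$. The limit formula follows from dominated convergence and the identity $\int_0^\infty e^{-\lambda\kappa v^3}dv=\Gamma(4/3)(\lambda\kappa)^{-1/3}$. The limit is positive, and Theorem 1.2(a) gives the matching upper bound. ∎

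*Proof of Theorem 1.3(b).* Let $\theta_N$ attain the maximum defining $\tau_N$. By symmetry $\Psi_s(\xi)$ is real, so the integrand in Proposition 3.1 is non-negative. For $s\le\tau_N$, Lemma 4.1(i) gives

$$
\Psi_s(\xi)\le C\big(s/\tau_N+(s/\tau_N)^3\big)\le C.
$$

The integral is therefore at least $c\tau_N\mathbb Ef_2(\bar Y_t)$. This proves the claim for large $N$, and enlarging $C$ covers the remaining values. ∎

*Proof of Corollary 1.4.* Here $\phi(\theta)=\sin^2(\theta/2)+\sin^2(\beta\theta/2)$. Write $\theta=2\pi(q+v)$, with $q$ an integer and $|v|\le1/2$. Since $\langle q\beta\rangle\le\langle(q+v)\beta\rangle+|\beta v|$, we have $\phi(\theta)\ge c\langle q\beta\rangle^2$. Conversely, $\phi(2\pi q)\le\pi^2\langle q\beta\rangle^2$. The range $1\le\theta\le\pi$ contributes only $O(1/N)$ to $\tau_N$. Hence

$$
\tau_N\asymp\max_{q\ge1}\frac1{N\langle q\beta\rangle^2+(Nq^2)^{1/3}}.
$$

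If $m>\mu$, then $\langle q\beta\rangle\ge cq^{1-m}$ for all $q$. Distinguishing $q\le N^{1/(3m-2)}$ from $q>N^{1/(3m-2)}$ gives $\tau_N\le CN^{-m/(3m-2)}$.

If $2<m<\mu$, infinitely many $q$ satisfy $\langle q\beta\rangle\le q^{1-m}$. For $N=\lceil q^{3m-2}\rceil$ we get $\tau_N\ge cN^{-m/(3m-2)}$, which dominates $N^{-1/2}$.

Apply Theorems 1.2(a) and 1.3(b), and let $m\to\mu$ and $\eta\to0$. When $\mu=\infty$, use the upper bound $N^{-1/3}$. ∎

## 4 Technical lemmas

Throughout this section, $0<r\le T$, $0<\lambda\le\|f\|_\infty$, $\theta=\varepsilon\xi$ and $\Lambda=\operatorname{Re}\Psi_r(\xi)$. The first lemma gives pointwise estimates.

**Lemma 4.1.**

*(i) We have $\Lambda\asymp Nr\big(\phi(\theta)+1\wedge r^2\theta^2\big)$, and $Nr\,\phi(e^{-\alpha s}\theta)\le C\Lambda$ for $s\le r$.*

*(ii) For fixed $\theta_1>0$ and all $|\theta|\ge\theta_1$, we have $1+\Lambda\ge cr/\tau_N$.*

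*(iii) If (S) holds or $|\theta|\le\theta_*$, every $m\in\mathcal S_d(r,\lambda)$ satisfies*

$$
|m(\xi)|+r^{-1/2}|m'(\xi)|\le C\lambda^{-C}e^{-\lambda\Lambda/2}.
$$

*Proof.* (i) The mean of $1-\cos$ over an interval of length $L$ is at least $c(1\wedge L^2)$. The substitution $v=|\theta u|e^{-\alpha s}$ therefore gives

$$
\int_0^r\big(1-\cos(e^{-\alpha s}\theta u)\big)ds\ge cr(1\wedge r^2\theta^2u^2).
$$

Integrating against $N\nu(du)$, we obtain $\Lambda\ge cNr(1\wedge r^2\theta^2)$.

Since $\sqrt{2\phi(\theta)}=\|e^{i\theta\,\cdot}-1\|_{L^2(\nu)}$, the function $\sqrt\phi$ is even and subadditive. Also $\phi(\theta)\le C(1\wedge\theta^2)$. Thus, for $s,s'\in[0,r]$,

$$
\phi(e^{-\alpha s}\theta)\le2\phi(e^{-\alpha s'}\theta)+C(1\wedge r^2\theta^2).
$$

Averaging over $s'$ gives the second assertion and, with $s=0$, the lower bound on $\Lambda$. Taking $s'=0$ and averaging over $s$ gives the upper bound.

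(ii) If $r|\theta|\ge1$, then $\Lambda\ge cNr\ge cr/(3\tau_N)$. Otherwise (i) gives

$$
1+\Lambda\ge cr\big(N\phi(\theta)+(N\theta^2)^{1/3}\big).
$$

For $k=\lceil1/\theta_1\rceil$ we have $k|\theta|\ge1$ and $\phi(k\theta)\le k^2\phi(\theta)$. The bracket is therefore at least $1/(k^2\tau_N)$.

(iii) The hypothesis gives $|\Psi_s|\le C\Lambda$ for $s\le r$. By the Cauchy–Schwarz inequality and (i),

$$
|\gamma_s^\pm|^2\le2\sigma^2N\phi(e^{-\alpha s}\theta)\le C\Lambda/r.
$$

Moreover $|\partial_\xi\gamma^\pm_s|\le\sigma^2$ and $\partial_\xi\psi_s=-ie^{-\alpha s}\gamma_s$. So every factor $n$ satisfies $|n|+r^{-1/2}|n'|\le C(1+\Lambda)$. The left side of (iii) is then at most $C(1+\Lambda)^{d+1}e^{-\lambda\Lambda}$. ∎

To turn these into bounds on measures we use the Carlson–Beurling inequality

$$
\|n\|_M^2\le\frac{\sqrt r}2\int\big(|n|^2+r^{-1}|n'|^2\big)d\xi\qquad(n\in H^1(\mathbb R)).\tag{4.1}
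$$

It follows from the Cauchy–Schwarz inequality with the weight $1+v^2/r$ and Plancherel's identity.

**Lemma 4.2.**

*(i) For $m\in\mathcal S_d(r,\lambda)$ and $k\in\{0,2\}$, we have $\|\xi^k\tilde\chi_Nm\|_M\le C\lambda^{-C}r^{-k/2}$.*

*(ii) Under (S), there is a function $\omega$ satisfying (2.9) such that $\|(1-\chi_N)m\|_M\le C\lambda^{-C}\omega(r)$ for all $m\in\mathcal S_4(r,\lambda)$.*

*Proof.* We have $\|e^{-\lambda\Psi_r}\|_M=1$, and every factor has norm at most $C(1+Nr)$. Hence

$$
\|m\|_M\le C(1+Nr)^d\qquad(m\in\mathcal S_d(r,\lambda)).\tag{4.2}
$$

*Step 1: proof of (i).* For $r\le\varepsilon^2$, use (4.2) and $\|\xi^k\tilde\chi_N\|_M\le C\varepsilon^{-k}$. For $r>\varepsilon^2$, we have $|\tilde\chi_N'|\le C\sqrt r$, and $\Lambda\ge cr\xi^2$ on the support of $\tilde\chi_N$. By Lemma 4.1(iii), $n=\xi^k\tilde\chi_Nm$ satisfies

$$
|n|+r^{-1/2}|n'|\le C\lambda^{-C}r^{-k/2}e^{-c\lambda r\xi^2},
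$$

and (4.1) gives the result.

*Step 2: very short times.* For $r\le N^{-9/10}$, set $\omega(r)=(1+Nr)^4$ and use (4.2). This range contributes at most $C\varepsilon$ to the integral in (2.9), and it meets $[1/T,T]$ only for bounded $N$.

From now on $r>N^{-9/10}$, so that $e^{-c\lambda Nr}\le C\lambda^{-C}N^{-K}$ for any fixed $K$. We take $m\in\mathcal S_d(r,\lambda)$ with $d$ arbitrary but fixed.

*Step 3: very high frequencies.* The function $e^{-\lambda\Psi_r}$ is the characteristic function of $\sum_i\varepsilon U_ie^{-\alpha S_i}$, where $(S_i,U_i)$ is a Poisson process on $[0,r]\times\mathbb R$ with intensity $\lambda N\,ds\,\nu(du)$. Choose $u_0>0$ with $\nu(|u|\ge u_0)>0$. Outside an event of probability at most $e^{-c\lambda Nr}$, some weight satisfies $|U_i|\ge u_0$.

Given the weights, the unordered times are independent and uniform. The corresponding summand has density $1/(\alpha r|v|)$ on an interval where $|v|\ge\varepsilon u_0e^{-\alpha T}$. This density has total variation at most $C/(\varepsilon r)\le CN^{3/2}$, and convolution preserves this bound. With $\chi^*(\xi)=\chi(\xi/N^{d+3})$, we deduce

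$$
\|(1-\chi^*)m\|_M\le CN^d\big(e^{-c\lambda Nr}+N^{3/2}N^{-d-3}\big)\le C\lambda^{-C}N^{-1}.
$$

Next apply (4.1) and Lemma 4.1(iii) to $(\chi^*-\chi_N)m$. The support of this function has length polynomial in $N$, and $\Lambda\ge cNr$ where $|\theta|\ge1/r$. With $\theta_1=\theta_*/6$, we obtain

$$
\|(1-\chi_N)m\|_M\le C\lambda^{-C}\big(N^{-1}+I^{1/2}\big),\qquad I=\sqrt{Nr}\int_{\theta_1\le|\theta|\le1/r}e^{-\lambda\Lambda}\,d\theta.\tag{4.3}
$$

*Step 4: the bound $N^{-1/3}$.* We use an argument familiar from Esseen's bound on concentration functions. Let $\theta_0$ minimize $\phi$ on a closed interval of length $\theta_1$. On that interval, subadditivity gives

$$
\sigma^2(\theta-\theta_0)^2/4\le\phi(\theta-\theta_0)\le4\phi(\theta).
$$

The integral of $e^{-c\lambda Nr\phi}$ over the interval is therefore at most $C(\lambda Nr)^{-1/2}$. On the domain of $I$ we have $\Lambda\ge cNr\phi(\theta)+cNr^3\theta^2$. Covering this domain by such intervals yields

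$$
I\le C\lambda^{-1/2}\sum_{k\ge1}e^{-c\lambda Nr^3k^2}\le C\lambda^{-C}\min\big((Nr^3)^{-1/2},(Nr^3)^{-2}\big).
$$

Thus the inequality in (ii) holds, for every fixed $d$, with

$$
\omega_1(r)=N^{-1}+\min\big((Nr^3)^{-1/4},(Nr^3)^{-1}\big).
$$

We have $\int_0^T\omega_1\le CN^{-1/3}$, and $\omega_1\le C/N$ on $[1/T,T]$.

*Step 5: the bound $N^\eta\tau_N$.* Steps 1 and 4 show that $\|m\|_M\le C\lambda^{-C}N$ on $\mathcal S_d(r,\lambda)$. Here $C$ depends on $d$, but the power of $N$ does not. We lower this power with the interpolation argument of Kallman and Rota [10].

Let $n$ be $-\Psi_s$ or $\sqrt r\gamma^\pm_s$, with $s\le r$. For $v\ge0$, $e^{vn}$ is a compound Poisson characteristic function, so $\|e^{vn}\|_M=1$. Put $b_j=\|n^je^{-\lambda\Psi_r/4}\|_M$. The identity

$$
vn=e^{vn}-1-\int_0^v(v-v')e^{v'n}n^2\,dv'
$$

gives $b_j\le2b_{j-1}/v+vb_{j+1}/2$ for all $v>0$. Optimizing in $v$, we get $b_j^2\le4b_{j-1}b_{j+1}$. The sequence $2^{j^2}b_j$ is thus log-convex, and $b_0=1$. Therefore

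$$
b_1\le2^{j-1}b_j^{1/j}\le C\lambda^{-C}N^{1/j}.
$$

Choose $j\ge8/\eta$. Writing $e^{-\lambda\Psi_r}=(e^{-\lambda\Psi_r/4})^4$, we conclude that $\|m\|_M\le C\lambda^{-C}N^{\eta/2}$ on $\mathcal S_4(r,\lambda)$.

On the other hand, if $r\ge N^{\eta/2}\tau_N$, Lemma 4.1(ii) gives $\Lambda\ge cN^{\eta/2}-1$ on the domain of $I$. Then $I\le C\lambda^{-C}N^{-2}$ in (4.3). So the inequality in (ii) also holds with

$$
\omega_2(r)=N^{-1}+N^{\eta/2}\mathbf 1_{\{r\le N^{\eta/2}\tau_N\}},\qquad\int_0^T\omega_2\le\frac TN+N^\eta\tau_N.
$$

Taking $\omega=\min(\omega_1,\omega_2)$ for $r>N^{-9/10}$ completes the proof. ∎

## References

[1] V. Bally, D. Goreac and V. Rabiet, Regularity and stability for the semigroup of jump diffusions with state-dependent intensity, arXiv:1707.02713.

[2] V. Bally and E. Löcherbach, Emergence of common noise: quantitative conditional propagation of chaos, arXiv:2606.23433.

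[3] V. Bally and Y. Qin, Total variation distance between a jump-equation and its Gaussian approximation, arXiv:2212.07417.

[4] N. Belmabrouk, M. Ben Alaya and X. Erny, Estimation for high-dimensional Hawkes processes with inhibition via CIR approximation, arXiv:2611.33484.

[5] S. G. Bobkov, Central limit theorem and Diophantine approximations, arXiv:1706.09643.

[6] X. Erny, Mean field system of a two-layer neural model in a diffusive regime, *Math. Neurosci. Appl.* 2 (2022), no. 3; arXiv:2106.05008.

[7] X. Erny, E. Löcherbach and D. Loukianova, Mean field limits for interacting Hawkes processes in a diffusive regime, *Bernoulli* 28 (2022); arXiv:1904.06985.

[8] X. Erny, E. Löcherbach and D. Loukianova, Strong error bounds for the convergence to its mean field limit for systems of interacting neurons in a diffusive scaling, arXiv:2111.05213.

[9] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

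[10] R. R. Kallman and G.-C. Rota, On the inequality $\|f'\|^2\le4\|f\|\,\|f''\|$, in *Inequalities II*, Academic Press, 1970.

[11] V. Konakov, S. Menozzi and S. Molchanov, Explicit parametrix and local limit theorems for some degenerate diffusion processes, arXiv:0802.2229.

[12] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.

[13] C. Rey, Hörmander properties of discrete-time Markov processes, arXiv:2401.01167.

[14] R. B. Stein, A theoretical analysis of neuronal variability, *Biophys. J.* 5 (1965), 173–194.
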